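# COMMON SUBGRADIENTS OF QUASICONVEX FUNCTIONS: AN EXACT SARD THEOREM

Claude

*Autonomous unpublished manuscript*

In the duality theory of Rubinov and Şimşek, a maximiser is recognised by a common subgradient of the objective and the constraint which also solves a dual problem. We determine how much a common subgradient gives on its own. Consider $m\ge2$ quasiconvex functions on $\mathbb R^n$, $n\ge2$, with a concave modulus of continuity $\omega$, assumed regularly varying if $n>m$. An integral condition on $\omega$ is shown to be necessary and sufficient for their values at points with a common subgradient always to form a null set. The critical Hölder exponent is $(n-1)/(2m-2)$.

**1.** Denote by $Q(\mathbb R^n)$ the class of nonnegative lower semicontinuous quasiconvex functions that vanish at the origin. Rubinov and Şimşek [14] attach to such a function $q$ the conjugate $q^*(\ell)=\sup\{1/q(z):\ell(z)>1\}$, a variant of that of Thach [16]. They call $\ell$ a *subgradient* of $q$ at a point $z$ with $q(z)>0$ if $\ell(z)=1$ and $q^*(\ell)q(z)=1$. For finite continuous $q$ this means that
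$$\ell(z)=1\quad\text{and}\quad q\ge q(z)\ \text{ on the half-space }\{\ell\ge1\}.\tag{1}$$

Let $\varphi(c)$ be the value of the problem $(P_c)$ of maximising $f$ subject to $g<c$. Suppose that $f$ is continuous, that $\varphi$ is finite, positive and strictly increasing, and that $\{f\le\varphi(c)\}$ is the closure of $\{f<\varphi(c)\}$. By [14, Theorem 2.6], $z$ solves $(P_c)$ exactly when it passes two tests: $f$ and $g$ have a common subgradient at $z$, and this subgradient solves the dual problem. The second test cannot be stated until $\varphi(c)$ is known. Our aim is to find when the first test alone rejects almost every pair of values $(g(z),f(z))$. We allow any number of functions, which corresponds to several objectives under one constraint.

DEFINITION 1.1: A *modulus* is a concave increasing homeomorphism $\omega$ of $\mathbb R_+$. The class $Q_\omega(\mathbb R^n)$ consists of the finite $q\in Q(\mathbb R^n)$ for which, on each bounded set, $|q(z)-q(z')|\le C\omega(|z-z'|)$ with some constant $C$. We write $\Delta(q_1,\dots,q_m)$ for the set of vectors $(q_1(z),\dots,q_m(z))$, where $z$ runs over the points at which all the $q_i$ are positive and have a common subgradient.

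Throughout, $n,m\ge2$ and
$$d=n-1,\qquad k=m-1,\qquad \beta=d/k .$$
We prove in Theorem 6.1 that $\Delta(q_1,\dots,q_m)$ is Lebesgue null for all $q_i\in Q_\omega(\mathbb R^n)$ if and only if
$$\int_0^1\left(\frac{t^{\beta/2}}{\omega(t)}\right)^{\min\{1,\,1/\beta\}}\frac{dt}{t}=\infty .\tag{2}$$
For sufficiency when $n>m$ we assume that $\omega$ is regularly varying at $0$. The other cases need no restriction on the modulus.

Our counterexamples are *strict*, meaning that they are continuous and increase strictly to infinity on every ray from the origin. The sublevel sets of a strict function are compact, and each positive one is the closure of the corresponding strict sublevel set. Moving a maximiser outwards shows that $\varphi$ is strictly increasing. Hence any two strict functions satisfy all the hypotheses of [14, Theorem 2.6].

For differentiable functions, a common subgradient forces the derivative of $(q_1,\dots,q_m)$ to have rank at most one. Thus $\Delta$ is null for functions of class $C^r$ with integer $r\ge\beta$ [8, 3.4.3]; for refinements of the smoothness scale see [1, 2, 9, 12]. Condition (2) involves no derivatives, and its exponent is half of $\beta$. The closest nonsmooth results known to us are the Sard theorems for differences of convex functions on the plane, due to Landis and to Pavlica and Zajíček [13], and for $BV_2$ functions [7]. Mas-Colell [11] showed that different convex preferences can have the same supporting hyperplanes, and that a Lipschitz condition prevents this. Bonatti and Franks [6] constructed related tangent foliations.

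**2.** We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|$ for the maximum norm. Balls are closed. The positive constants $c,C$ may change from line to line. We put $\eta(\tau)=\omega(\tau^2)$, so that (2) reads
$$\int_0^1\frac{\tau^{\beta-1}}{\eta(\tau)}\,d\tau=\infty\quad(n\le m),\qquad\qquad\int_0^1\frac{d\tau}{\eta(\tau)^{k/d}}=\infty\quad(n>m).$$

Let $q_1,\dots,q_m$ be finite and continuous. By (1), the pairs $\lambda=(z_\lambda,\ell_\lambda)$ formed by a point and a common subgradient at it make up a relatively closed subset of an open set. This set is a countable union of compact sets $\Lambda$, on each of which some coordinate of $\ell_\lambda$ is nonzero and of fixed sign. To prove that $\Delta$ is null it suffices to treat one such $\Lambda$.

After permuting coordinates and changing a sign, we have $z_\lambda=(x_\lambda,y_\lambda)\in\mathbb R^d\times\mathbb R$ and
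$$\{\ell_\lambda\ge1\}=\{(x,y):y\ge y_\lambda+p_\lambda\cdot(x-x_\lambda)\}.$$
Put
$$D(\lambda,\mu)=y_\lambda+p_\lambda\cdot(x_\mu-x_\lambda)-y_\mu,\qquad \xi_\lambda=x_\lambda-p_\lambda .$$
The variable $\xi$ is the one used in Minty's parametrisation of a monotone set. The point $(x_\mu,y_\mu+D(\lambda,\mu)^+)$ lies in $\{\ell_\lambda\ge1\}$. After multiplying $\omega$ by a constant, which does not affect (2), we therefore have, for each $q_i\in Q_\omega(\mathbb R^n)$,
$$q_i(z_\lambda)\le q_i(z_\mu)+\omega\big(D(\lambda,\mu)^+\big)\qquad(\lambda,\mu\in\Lambda).\tag{3}$$

Both proofs of sufficiency end with the following iteration.

LEMMA 2.1. *Let $\rho$ be positive and continuous on $(0,1]$ with $\int_0^1\rho=\infty$. Let $V:(0,1]\to\mathbb R_+$ be nonincreasing. Suppose that, for some $\theta\in(0,1)$ and $p>0$,*
$$V(b)\le C\,V(a)^\theta\Big(\int_a^b\rho\Big)^{-p}\qquad(0<a<b\le1).$$
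*Then $V(1)=0$.*

PROOF: Given $L>0$, choose $1=b_0>b_1>\cdots$ with $\int_{b_j}^{b_{j-1}}\rho=2^{-j}L$. The $b_j$ have a positive limit, so the numbers $V(b_j)$ are bounded. Iterating the hypothesis gives
$$V(1)\le\prod_{j\ge1}\big(C2^{jp}L^{-p}\big)^{\theta^{j-1}}=C'L^{-p/(1-\theta)},$$
where $C'$ does not depend on $L$. Let $L\to\infty$. ∎

**3.** In this section $n\le m$, so $\beta\le1$. We begin with a covering estimate by sums over gaps, a device familiar from the study of critical values [3].

LEMMA 3.1. *Let $\Sigma:\mathbb R\to\mathbb R$ be nondecreasing, with $\Sigma(y+\tau^2)-\Sigma(y)\le m\eta(\tau)$ for all $y$ and all $\tau>0$. Let $0<a<b\le1$ and $v>0$, and let $I$ be a bounded interval with $|I|\ge\eta(b)$. Put $L=\int_a^b\tau^{\beta-1}\eta(\tau)^{-1}d\tau$ and*
$$Y=\{y:\ \Sigma(y)\in I,\ \ \Sigma(y+\tau^2)-\Sigma(y)\ge v\tau^\beta\text{ for all }\tau\in[a,b]\}.$$
*Then $\Sigma(Y)$ is covered by finitely many intervals, each of length at least $\eta(a)$, with total length at most $C|I|/(vL)$. The constant $C$ depends only on $m$ and $n$.*

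PROOF: Assume that $Y$ is nonempty. Take a maximal subset $y_1<y_2<\cdots$ of $Y$ with mutual distances at least $a^2$. It is finite, since $\Sigma$ increases by at least $va^\beta$ between any two of its points. Put $h_i=\min\{y_{i+1}-y_i,b^2\}$, with $h_i=b^2$ for the last index. The intervals $[y_i,y_i+h_i]$ do not overlap, so
$$v\sum_i h_i^{\beta/2}\le|I|+m\eta(b)\le(m+1)|I|.$$

For $\tau\in[a,b]$, the union of the intervals $[y_i,y_i+\tau^2]$ has measure $\tau^2N(\tau)$, where $N(\tau)=\sum_i\min\{1,h_i/\tau^2\}$. A maximal $\tau^2$-separated subset of $\{y_i\}$ thus has at most $N(\tau)$ points, and $Y$ lies within $2\tau^2$ of it. Hence $\Sigma(Y)$ is covered by at most $4N(\tau)$ intervals of length $m\eta(\tau)$. Finally,
$$\int_0^\infty N(\tau)\tau^{\beta-1}d\tau=\Big(\frac1\beta+\frac1{2-\beta}\Big)\sum_ih_i^{\beta/2}\le\frac{C|I|}v .$$
So $N(\tau)\eta(\tau)\le C|I|/(vL)$ for some $\tau\in[a,b]$. ∎

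THEOREM 3.2. *If $n\le m$ and (2) holds, then $\Delta(q_1,\dots,q_m)$ is null for all $q_i\in Q_\omega(\mathbb R^n)$.*

PROOF: 1. Let $\sigma_\lambda=\sum_{i\le m}q_i(z_\lambda)$ and
$$A=\{(\sigma_\lambda,q_1(z_\lambda),\dots,q_k(z_\lambda)):\lambda\in\Lambda\}\subset\mathbb R\times\mathbb R^k .$$
We must show that $|A|=0$. The continuous map of the compact set $\Lambda$ onto $A$ has a Borel right inverse $\lambda(\sigma,s)$. For Borel sets $G\subset\mathbb R^d$ put
$$\nu_\sigma(G)=|\{s:(\sigma,s)\in A,\ \xi_{\lambda(\sigma,s)}\in G\}|,\qquad \nu(I\times G)=\int_I\nu_\sigma(G)\,d\sigma .$$
This defines a finite measure $\nu$ on $\mathbb R\times\mathbb R^d$ of total mass $|A|$.

2. Fix $x\in\mathbb R^d$ and define
$$y^-_\lambda=y_\lambda-\tfrac12|x-x_\lambda|^2,\qquad y^+_\lambda=y_\lambda+p_\lambda\cdot(x-x_\lambda)+\tfrac12|p_\lambda|^2 .$$
Then $y^+_\lambda-y^-_\mu=D(\lambda,\mu)+\frac12|x-x_\mu+p_\lambda|^2$. In particular $y_\lambda^+-y_\lambda^-=\frac12|x-\xi_\lambda|^2$. As in McShane's extension formula, put
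$$F_i(y)=\min_{\mu\in\Lambda}\big[q_i(z_\mu)+\omega\big(\max\{0,y-y_\mu^-\}\big)\big],\qquad\Sigma_x=F_1+\dots+F_m .$$
Each $F_i$ is nondecreasing, has modulus $\omega$, and tends to infinity as $y\to+\infty$. By (3),
$$F_i(y^-_\lambda)\le q_i(z_\lambda)\le F_i(y^+_\lambda).$$

Suppose that $\nu_\sigma\ne0$. Then $\sigma$ is a value of $\Sigma_x$; let $y$ be the largest number with $\Sigma_x(y)=\sigma$. If $\sigma_\lambda=\sigma$ and $|\xi_\lambda-x|\le\tau$, then $y_\lambda^-\le y$, and so $y^+_\lambda\le y+\tau^2$. The $m$ numbers $F_i(y+\tau^2)-q_i(z_\lambda)$ are therefore nonnegative, and their sum is $\Sigma_x(y+\tau^2)-\Sigma_x(y)$. It follows that
$$\nu_\sigma(B(x,\tau))\le\big(\Sigma_x(y+\tau^2)-\Sigma_x(y)\big)^k\qquad(\tau>0).\tag{4}$$

3. Let $V(\tau)$ be the supremum of $\nu(I\times B)/(|I|r^d)$ over bounded intervals $I$ with $|I|\ge\eta(\tau)$ and balls $B$ of radius $r\ge\tau$. The function $V$ is finite and nonincreasing.

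Fix $0<a<b\le1$, $v>0$, and a pair $I,B$ admissible for $V(b)$. Cover $B$ by at most $C(r/a)^d$ balls $B(x_j,a/3)$ with centres in $B$. Let $U_j$ be the union of the intervals which Lemma 3.1 gives for $\Sigma_{x_j}$. Then
$$\sum_j\nu\big(U_j\times B(x_j,a)\big)\le C\,V(a)\frac{|I|r^d}{vL}.$$

Now fix $\sigma\in I$. For each $j$ with $\sigma\notin U_j$, (4) yields $\tau_j\in[a,b]$ with $\nu_\sigma(B(x_j,\tau_j))<v^k\tau_j^d$. By Vitali's lemma, the balls $B(x_j,\tau_j/3)$ have a disjoint subfamily whose triples cover them all. For this subfamily $\sum\tau_j^d\le(6r)^d$. Hence
$$\nu_\sigma\Big(\bigcup_{j:\,\sigma\notin U_j}B(x_j,a/3)\Big)\le Cv^kr^d .$$
Integrating over $I$ and adding the previous estimate, we obtain
$$V(b)\le Cv^k+\frac{CV(a)}{vL}.$$
Optimising in $v$ gives $V(b)\le C(V(a)/L)^{k/m}$. Lemma 2.1 shows that $V(1)=0$, so $\nu=0$. ∎

**4.** When $n>m$ we can work on one level set at a time. The next lemma concerns maps with a modulus of order greater than one; functions of this kind on plane arcs were studied by Besicovitch and Schoenberg [4].

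LEMMA 4.1. *Let $d>k$, let $\omega$ be regularly varying at $0$, and let (2) hold. If $E\subset\mathbb R^d$ is compact and $\phi:E\to\mathbb R^k$ satisfies $\|\phi(\xi)-\phi(\xi')\|\le\eta(|\xi-\xi'|)$, then $|\phi(E)|=0$.*

PROOF: By (2), the index of regular variation of $\eta$ is at least $\beta>1$. Potter's bound [5, Theorem 1.5.6] then gives $\gamma>1$ such that $\eta(g)/\eta(\tau)\le C(g/\tau)^\gamma$ for $0<g\le\tau\le1$. Consequently
$$\int_0^1\min\{1,\eta(g)/\eta(\tau)\}\,d\tau\le Cg\qquad(g>0).\tag{5}$$

Let $\nu$ be the image of Lebesgue measure on $\phi(E)$ under a Borel right inverse of $\phi$. Let $V(\tau)$ be the supremum of $\nu(J)/|J|$ over closed axis-parallel cubes $J$ of side at least $\tau$. Fix $0<a<b\le1$ and such a cube $J$ of side $l\ge b$. Divide it into equal closed cells of side $h\in[a,2a]$. A *row* is a full line of cells parallel to a coordinate axis. There are $d(l/h)^{d-1}$ rows.

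For $\tau\in[a,b]$, partition $\mathbb R^k$ into a grid of cubes $I$ of side $\eta(\tau)$. Put $E_I=J\cap\phi^{-1}(I)$, and let $r_I$ be the number of rows meeting $E_I$. The Loomis–Whitney inequality [10] says that, for a finite $S\subset\mathbb Z^d$, the number $(\#S)^{d-1}$ is at most the product of the sizes of the $d$ projections of $S$ along the axes. Thus $E_I$ meets at most $r_I^{d/(d-1)}$ cells, and
$$\nu(E_I)\le\min\big\{\eta(\tau)^k,\ V(a)h^dr_I^{d/(d-1)}\big\}\le\eta(\tau)^{k/d}V(a)^{1-1/d}h^{d-1}r_I .$$
For a row $R$, let $N_R(\tau)$ be the number of cubes $I$ meeting $\phi(E\cap R)$. Summing over $I$ gives
$$\nu(J)\,\eta(\tau)^{-k/d}\le V(a)^{1-1/d}h^{d-1}\sum_RN_R(\tau).\tag{6}$$

Choose a point of $E$ in each cell of $R$ that meets $E$. Let $g_i$ be the distances between the centres of consecutive such cells, so $\sum g_i\le l$. By concavity of $\omega$, the images of consecutive chosen points are at most $C\eta(g_i)$ apart, and $\phi(E\cap R)$ lies within $C\eta(\tau)$ of these images. Cover the images in order by balls of radius $\eta(\tau)$, starting a new ball whenever the current one is left. This shows that
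$$N_R(\tau)\le C\Big(1+\sum_i\min\{1,\eta(g_i)/\eta(\tau)\}\Big).$$
By (5), the integral of the right side over $[a,b]$ is at most $Cl$. Integrating (6), we obtain
$$V(b)\le C\,V(a)^{1-1/d}\Big(\int_a^b\eta^{-k/d}\Big)^{-1}.$$
Lemma 2.1 gives $\nu=0$. ∎

THEOREM 4.2. *Let $n>m$, let $\omega$ be regularly varying at $0$, and let (2) hold. If $q_1,\dots,q_{m-1}\in Q_\omega(\mathbb R^n)$ and $q_m\in Q(\mathbb R^n)$ is finite and continuous, then $\Delta(q_1,\dots,q_m)$ is null.*

PROOF: Every local minimum value of $q_m$ is its infimum over a rational ball, so there are only countably many. Let $c$ be any other number, and let $\lambda,\mu\in\Lambda$ satisfy $q_m(z_\lambda)=q_m(z_\mu)=c$. Then $D(\lambda,\mu)\ge0$, since otherwise $z_\mu$ would be interior to a half-space on which $q_m\ge c$. Likewise $D(\mu,\lambda)\ge0$. Moreover
$$D(\lambda,\mu)+D(\mu,\lambda)=-(p_\lambda-p_\mu)\cdot(x_\lambda-x_\mu)\le|\xi_\lambda-\xi_\mu|^2 .$$
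By (3), the map $\xi_\lambda\mapsto(q_1(z_\lambda),\dots,q_k(z_\lambda))$ is well defined at this level and satisfies the hypotheses of Lemma 4.1. Its image is null, and Fubini's theorem completes the proof. ∎

**5.** We turn to the examples. The first lemma produces quasiconvex functions with prescribed values and subgradients.

LEMMA 5.1. *For every bounded family $(x_\lambda,y_\lambda)$ in $\mathbb R^d\times\mathbb R_+$ there are points $z_\lambda\in\mathbb R^n$ and functionals $\ell_\lambda$ with the following property. Let $\omega$ be a modulus and let $c,C>0$. Put $\chi(u)=cu$ for $u\ge0$ and $\chi(u)=-C\omega(-u)$ for $u<0$. If numbers $s_\lambda\in[1,3]$ satisfy*
$$s_\mu-s_\lambda\ge\chi\big(y_\mu-y_\lambda-|x_\mu-x_\lambda|^2\big)\quad\text{for all }\lambda,\mu,\tag{7}$$
*then some strict $q\in Q_\omega(\mathbb R^n)$ has value $s_\lambda$ and subgradient $\ell_\lambda$ at $z_\lambda$ for every $\lambda$.*

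PROOF: For a small $\varepsilon>0$ put
$$e_\lambda=\Big(\sqrt{2\varepsilon}\,x_\lambda,\ \sqrt{1-2\varepsilon|x_\lambda|^2}\Big),\qquad\rho_\lambda=1+\varepsilon y_\lambda\in[1,2],$$
and let $z_\lambda=\rho_\lambda e_\lambda$ and $\ell_\lambda(z)=e_\lambda\cdot z/\rho_\lambda$. Increasing $C$ preserves (7), so we may assume that $\chi(-1/(2\varepsilon))\le-3$. Define
$$q(z)=\max\Big\{\frac{|z|}2,\ \sup_\lambda\Big[s_\lambda+\chi\Big(\frac{e_\lambda\cdot z-\rho_\lambda}\varepsilon\Big)\Big]\Big\}.$$
The bracketed terms are quasiconvex, are nonpositive at $0$, and have a common multiple of $\omega$ as modulus on each bounded set. Thus $q\in Q_\omega(\mathbb R^n)$.

A term that is positive at $z$ has $e_\lambda\cdot z>1/2$. If $z$ is replaced by $\theta z$ with $\theta>1$, all such terms increase by at least a fixed positive amount. Hence $q$ is strict.

Next,
$$e_\lambda\cdot z_\mu-\rho_\lambda=\rho_\mu-\rho_\lambda-\tfrac12\rho_\mu|e_\lambda-e_\mu|^2\le\varepsilon\big(y_\mu-y_\lambda-|x_\mu-x_\lambda|^2\big),$$
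so (7) gives $q(z_\mu)\le s_\mu$. The term with index $\mu$ shows that $q\ge s_\mu$ on $\{\ell_\mu\ge1\}$. Now apply (1). ∎

The next lemma is not new. It is the continuous form of a theorem of Stong on maps between lattices [15]; to our knowledge the passage to Hölder maps is due to Semmes and to Badger and Palmer. We include a proof, which uses Stong's idea of interleaving digits.

LEMMA 5.2. *If $d\le k$, there is a $\beta$-Hölder map $\Phi:[0,1]^d\to[0,1]^k$ whose image has positive measure.*

PROOF: For $d=k$ take the identity. For $d<k$ choose an odd $b\ge5$ with $(b-2)^{k-1}\ge b^{d-1}$. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb Z^k$.

The edges of the grid graph on $(\mathbb Z/b\mathbb Z)^k$ split into axis-parallel cycles of length $b$, which we call lines. Colour a line of direction $i$ by the least $j\ne i$ for which its $j$th coordinate is $\pm1$, and by $i$ if there is no such $j$.

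The lines of a given colour $c$ have connected union. Indeed, put
$$G^\pm=\{u:\ u_c=\pm1,\ \ u_j\notin\{1,-1\}\text{ for }j<c\}.$$
Every line of direction other than $c$ through a point of $G^\pm$ has colour $c$. So each of these two product sets lies in one component of the union. Every line of colour $c$ meets one of them, and the $c$th axis has colour $c$ and meets both.

Colour $c$ has $(b-2)^{k-1}$ lines of direction $c$, and a positive even number in each other direction. Orient its lines so that their signed count is $b^{d-1}$ in direction $c$ and zero in the others. An Euler circuit of the resulting directed graph lifts to a path $P_c$ in $\mathbb Z^k$ from $0$ to $b^de_c$. Modulo $b$, the paths $P_1,\dots,P_k$ together use each edge exactly once.

Let $P^0_c$ be the edge $[0,e_c]$. Obtain $P_c^{j+1}$ from $P_c^j$ by replacing each edge $[u,u+e_i]$ by the path $b^du+P_i$, traversed in the corresponding direction. By induction, $P_1^j,\dots,P_k^j$ together have $b^{kj}$ edges of each direction, counted with multiplicity. Each $P_c$ uses all directions, so $P_c^j$ has between $kb^{k(j-1)}$ and $kb^{kj}$ edges for $j\ge1$. Its diameter is at most $Cb^{dj}$.

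For every $l\le j$, the path $P^j_c$ is a concatenation of translates of the paths $P_i^l$ and their reverses. Hence a subpath with $p$ edges has diameter at most $Cp^{d/k}$. The curves $b^{-dj}P_c^j$, parametrised at constant speed on $[0,1]$, are therefore uniformly $\beta$-Hölder. Along a common subsequence they converge uniformly to $\beta$-Hölder curves $\Gamma_c$.

Let $u\in\mathbb Z^k$ and put $c_0=\dots=c_{d-1}=1$. For $l=0,\dots,dj-1$ in turn, choose $v_l\in\mathbb Z^k$ and $c_{l+d}$ so that $[v_l,v_l+e_{c_l}]$ is an edge of $P_{c_{l+d}}$ and
$$u\equiv\sum_{h\le l}b^hv_h\pmod{b^{l+1}}.$$
This is possible because the congruence prescribes only $v_l$ modulo $b$. For $0\le i<d$, the point $\sum_{h<j}b^{dh}v_{dh+i}$ is then a vertex of $P^j_{c_{dj+i}}$.

Dividing by $b^{dj}$ and passing to the limit, we see that the images of the finitely many maps
$$(t_0,\dots,t_{d-1})\mapsto\sum_{i<d}b^i\,\Gamma_{\gamma_i}(t_i),\qquad\gamma_i\in\{1,\dots,k\},$$
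cover $\mathbb R^k$ modulo $\mathbb Z^k$. One of these images has positive measure. Rescale and translate the corresponding map. ∎

Assume now that the integral in (2) converges, and normalise so that $\omega(1)=1$. Put $\psi=\omega^{-1}$ and $r_j=2^{-dj}$ for $j\ge0$. We have $\{\tau:\eta(\tau)\le r_j\}=[0,\sqrt{\psi(r_j)}]$. Summing a geometric series under the integral sign therefore gives
$$\sum_j\frac{\psi(r_j)^{\beta/2}}{r_j}<\infty\quad(n\le m),\qquad\qquad\sum_j2^{kj}\sqrt{\psi(r_j)}<\infty\quad(n>m).\tag{8}$$

Since $\psi$ is convex, the numbers $\kappa_j=\psi(r_j)/r_j$ decrease to some $\kappa\ge0$. Define
$$y(t)=\kappa t+\sum_{i\ge0}(\kappa_i-\kappa_{i+1})\,r_i\lfloor t/r_i\rfloor .$$
When $t$ increases by $r_j$, the linear term and the terms with $i\ge j$ together increase by exactly $\psi(r_j)$. Each term with $i<j$ makes at most one jump, of size at most $\psi(r_i)$. Thus, for $t,t'\in[0,1]$,
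$$t'-t\le2^d\,\omega\big(y(t')-y(t)\big)\qquad\text{if }t\le t',\tag{9}$$
$$|y(t')-y(t)|\le\sum_{i\le j:\ \operatorname{dist}(t,r_i\mathbb Z)\le r_j}\psi(r_i)\qquad\text{if }|t-t'|\le r_j .\tag{10}$$
We shall also use the fact that a finite monotone function on $[0,1]$, being differentiable almost everywhere, is Lipschitz on a subset of positive measure of any given set of positive measure.

PROPOSITION 5.3. *If the integral in (2) converges, there are sets $T\subset[0,1]$ and $W\subset[0,1]^k$ of positive measure and a bounded map $x:T\times W\to\mathbb R^d$ such that*
$$|x(t,w)-x(t',w')|^2\ge|y(t)-y(t')|+\psi(\|w-w'\|)\quad\text{whenever }|t-t'|<\|w-w'\|.\tag{11}$$

PROOF: Since $x$ may be multiplied by a constant, it suffices to obtain (11) up to a constant factor.

1. Let $n\le m$. By (8), $\psi(r)\le Cr^{2/\beta}$ on $[0,1]$, so $\kappa=0$. Also $\tilde y(t)=\sum_j\psi(r_j)^{\beta/2}\lfloor t/r_j\rfloor$ is finite. Subadditivity of $u\mapsto u^{\beta/2}$ gives
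$$|y(t)-y(t')|^{\beta/2}\le|\tilde y(t)-\tilde y(t')|.$$
Choose $T$ so that $\tilde y$ is Lipschitz on it. The right side of (11) is then at most $C\|w-w'\|^{2/\beta}$. Let $W$ be the image of the map $\Phi$ of Lemma 5.2, and choose $x(t,w)\in\Phi^{-1}(w)$. The left side of (11) is then at least $c\|w-w'\|^{2/\beta}$.

2. Let $n>m$. We use a Cantor set whose gaps depend on $t$ and widen near the jumps of $y$. Put $M=2^k$ and fix $\theta$ with $2^{-d}<\theta<2^{-k}$. For a constant $K\ge1$, to be chosen in terms of $d,k,\theta$ only, define
$$a_j(t)=\sum_{i\le j}\sqrt{\psi(r_i)}\,\exp\Big(-\frac{\operatorname{dist}(t,r_i\mathbb Z)}{Kr_j}\Big),\qquad\delta_j=\sum_{i\le j}\theta^{j-i}a_i .$$
The integral of the $i$th exponential over $[0,1]$ is at most $2Kr_j/r_i$. Since $k<d$ and $M\theta<1$, (8) shows that $\sum_jM^j\delta_j$ is integrable. So for a large constant $l_0$ the set
$$T=\Big\{t\in[0,1]:(M-1)\sum_jM^j\delta_j(t)\le l_0\Big\}$$
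has positive measure.

For $t\in T$ define $l_{j+1}=(l_j-(M-1)\delta_j(t))/M$. Then
$$M^jl_j=l_0-(M-1)\sum_{i<j}M^i\delta_i(t)>0.\tag{12}$$
Start with the cube $[0,l_0]^d$. In each cube of generation $j$, which has side $l_j$, place a regular array of $M^d$ closed cubes of side $l_{j+1}$, separated by gaps $\delta_j(t)$.

Let $W=[0,1)^k$, and expand $w\in W$ in base $2^d$. Each vector digit has $2^{dk}=M^d$ possible values, which we identify with the elements of $\{0,\dots,M-1\}^d$. The digits $w^{(0)},w^{(1)},\dots$ then select nested cubes $J_j(t,w)$. Let $x(t,w)$ be their common point.

The lowest corner of $J_{j+1}(t,w)$ is $\sum_{i\le j}(l_{i+1}+\delta_i(t))w^{(i)}$. By (12), replacing $t$ by $t'$ moves each vertex of this cube by at most
$$C\sum_{i\le j}|\delta_i(t)-\delta_i(t')|,$$
where $C$ depends only on $d$ and $k$. The function $\log\delta_i$ has Lipschitz constant at most $1/(Kr_i)$, and $\delta_j\ge\theta^{j-i}\delta_i$. Hence, for $|t-t'|\le r_j$ and $i\le j$,
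$$|\delta_i(t)-\delta_i(t')|\le\frac{2r_j}{Kr_i}\,\delta_i(t)\le\frac2K\Big(\frac{2^{-d}}\theta\Big)^{j-i}\delta_j(t).$$
Choose $K$ so large that the displacement is at most $\delta_j(t)/2$.

Suppose now that $|t-t'|<\|w-w'\|$, and let $j$ be the first index at which the digits of $w$ and $w'$ differ. Then $\|w-w'\|\le r_j$, and the cubes $J_{j+1}(t,w)$ and $J_{j+1}(t,w')$ are at least $\delta_j(t)$ apart. Therefore
$$|x(t,w)-x(t',w')|\ge\delta_j(t)/2\ge a_j(t)/2 .$$
Finally, $e^2a_j(t)^2$ is at least the sum in (10), which dominates both $|y(t)-y(t')|$ and $\psi(r_j)$. ∎

THEOREM 5.4. *If the integral in (2) converges, there are strict functions $q_1,\dots,q_m\in Q_\omega(\mathbb R^n)$ for which $\Delta(q_1,\dots,q_m)$ has positive measure.*

PROOF: Take $T,W,x$ from Proposition 5.3, and shrink $T$ so that $y$ is Lipschitz on it. For $\lambda=(t,w)\in T\times W$ put $x_\lambda=x(t,w)$, $y_\lambda=y(t)$ and
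$$s^i_\lambda=1+t+\tfrac12w_i\quad(i\le k),\qquad s^m_\lambda=1+t .$$
We check (7) for each $s=s^i$, with $c$ small and $C$ large. Let $\mu=(t',w')$, $r=t'-t$, $\delta=\|w-w'\|$ and $u=y_\mu-y_\lambda-|x_\mu-x_\lambda|^2$.

If $r\ge\delta$, then $u$ is at most a fixed multiple of $r$, so $\chi(u)\le r/2\le s_\mu-s_\lambda$.

If $r\le-\delta$, then $u\le0$ and (9) gives $\omega(-u)\ge2^{-d}|r|$, so $\chi(u)\le3r/2\le s_\mu-s_\lambda$.

If $|r|<\delta$, then (11) gives $u\le-\psi(\delta)$, so $\chi(u)\le-3\delta/2\le s_\mu-s_\lambda$.

Lemma 5.1 now gives strict functions $q_i$ with $q_i(z_\lambda)=s^i_\lambda$ and with the common subgradient $\ell_\lambda$ at $z_\lambda$. Thus $\Delta$ contains the image of $T\times W$ under an invertible affine map. ∎

**6.** Theorems 3.2, 4.2 and 5.4 together give the result announced in Section 1.

THEOREM 6.1. *Let $n,m\ge2$, and let $\omega$ be a modulus, regularly varying at $0$ if $n>m$. Then $\Delta(q_1,\dots,q_m)$ is null for all $q_1,\dots,q_m\in Q_\omega(\mathbb R^n)$ if and only if (2) holds. When (2) fails, there is a counterexample consisting of strict functions.*

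COROLLARY 6.2. *Suppose that the modulus $\omega$ equals $t^\alpha\log^\gamma(1/t)$ near $0$. Then $\Delta$ is always null if and only if either $\alpha>\beta/2$, or $\alpha=\beta/2$ and $\gamma\le\max\{1,\beta\}$.*

For one objective and one constraint, the last admissible moduli on this scale are $\sqrt t\,\log(1/t)$ in the plane and $t\log^2(1/t)$ in three dimensions. No modulus is admissible in four or more.

COROLLARY 6.3. *The set $\Delta(q_1,\dots,q_m)$ is null for all finite convex $q_i\in Q(\mathbb R^n)$ if and only if $n\le2m-1$. For $n\ge2m$ there are $m$ norms for which it has interior points.*

PROOF: Finite convex functions are locally Lipschitz, and $\omega(t)=t$ satisfies (2) exactly when $n\le2m-1$.

For $n\ge2m$ we give a homogeneous example of Whitney's type. Apply Proposition 5.3 with this $\omega$ and fix $t\in T$. Form unit vectors $e_w$, $w\in[0,1)^k$, from $x(t,w)$ as in Lemma 5.1. For small $\varepsilon$ they satisfy $0\le e_w\cdot e_{w'}\le1-\varepsilon\|w-w'\|$. Put
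$$q_m(z)=|z|,\qquad q_i(z)=\max\Big\{|z|,\ \sup_w(1+\varepsilon w_i)|e_w\cdot z|\Big\}\quad(i\le k).$$
Then $q_i(e_w)=1+\varepsilon w_i$, and $z\mapsto e_w\cdot z/\rho$ is a common subgradient at $\rho e_w$ for every $\rho>0$. So $\Delta$ contains all the vectors $\rho(1+\varepsilon w_1,\dots,1+\varepsilon w_k,1)$. ∎

Theorem 4.2 allows one of the functions to be merely continuous. Theorem 3.2 does not allow even a small loss in the Hölder exponent of one function.

PROPOSITION 6.4. *Let $n\le m$ and $0<\alpha<\beta/2$. There are strict $q_1,\dots,q_m\in Q(\mathbb R^n)$ with $|\Delta(q_1,\dots,q_m)|>0$ such that $q_1,\dots,q_{m-1}$ are locally $\beta/2$-Hölder and $q_m$ is locally $\alpha$-Hölder.*

PROOF: For a binary sequence $\zeta$ put $Y_\gamma(\zeta)=\sum_{j\ge1}\zeta_j2^{-j\gamma}$. If $\gamma>1$ and $\zeta$ precedes $\zeta'$ lexicographically, with first difference at $j$, then $Y_\gamma(\zeta')-Y_\gamma(\zeta)$ is positive and comparable to $2^{-j\gamma}$. For $\lambda=(\zeta,x)$ with $x\in[0,1]^d$, put $x_\lambda=x$, $y_\lambda=Y_{1/\alpha}(\zeta)$ and
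$$s^i_\lambda=1+Y_{\beta/(2\alpha)}(\zeta)+\varepsilon\Phi_i(x)\quad(i\le k),\qquad s_\lambda^m=1+Y_1(\zeta)+y_\lambda ,$$
where $\varepsilon>0$ is small. Let $u=y_\mu-y_\lambda-|x_\mu-x_\lambda|^2$.

Let $i\le k$. If $y_\mu-y_\lambda\ge\frac12|x_\mu-x_\lambda|^2$, then $s^i_\mu-s^i_\lambda\ge c(y_\mu-y_\lambda)^{\beta/2}\ge cu^+$. Otherwise $-u\ge\max\{\frac12|x_\mu-x_\lambda|^2,\ y_\lambda-y_\mu\}$, and so $s^i_\lambda-s^i_\mu\le C(-u)^{\beta/2}$. Thus $s^i$ satisfies (7) with modulus $t^{\beta/2}$.

The number $s^m$ is an $\alpha$-Hölder function of $y$ which increases at least as fast as $y$, so it satisfies (7) with modulus $t^\alpha$. Its range has positive measure, because $Y_1$ is a Lipschitz function of $s^m$ with range $[0,1]$. Over each value of $s^m$, the vector $(s^1,\dots,s^k)$ fills a translate of $\varepsilon\Phi([0,1]^d)$. Lemma 5.1 and Fubini's theorem finish the proof. ∎

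Geometrically, a common subgradient is a hyperplane supporting $m$ convex level sets at one point, with all of them on the same side. On a convex hypersurface, moving the point and the normal by $\tau$ takes the point a distance of order at most $\tau^2$ from the original hyperplane. This accounts for the halving of the classical exponent. The two forms of (2) reflect where the examples have to leave gaps. For $n>m$ the gaps that matter lie along the level sets. For $n\le m$, Lemma 5.2 makes those unnecessary, and only the gaps between level sets remain.
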